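\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{mydef}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\newtheorem*{nb}{Note}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\sd}{\mathsf{d}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{\bfseries What the rank-reduced semi-discrete scheme for fidelity forced Allen--Cahn on graphs computes}
\author{Claude}
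\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Budd, Van Gennip, and Latz (2020) segment images with a rank $K$ Nystr\"om implementation of a semi-discrete implicit Euler (SDIE) scheme, which contains the graph Merriman--Bence--Osher (MBO) scheme. We ask what this algorithm converges to as the rank $K$ and the number of vertices $N$ grow. We consider independent, identically distributed data with bounded features, a Gaussian kernel of fixed width, a fixed proportion of labels, $K=o(N)$, an Allen--Cahn parameter $\varepsilon\le N^{-1/2}$, and exact arithmetic.

The algorithm turns out to threshold a least-squares fit of the labels, at an explicit level. For a suitable fidelity parameter it converges to the Bayes classifier. We prove this for a class of feature laws which contains finite mixtures of atoms and of densities bounded below on cubes or closed manifolds. By contrast, the exact scheme labels every unlabelled vertex zero in this regime, and on a three-colour example it is inconsistent however its dynamical parameters are chosen. The main technical step is to show that, for the same class of laws, the unregularised Nystr\"om extension of the indefinite, zero-diagonal weight matrix has off-diagonal error $K^{-1/2+o(1)}$ in probability.

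We also find sharp rates, in probability, for uniform features in dimension $\ell$ and $\beta$-H\"older class probabilities. If $K$ is a power of $N$, the worst-case excess risk has order $(\log\log N/\log N)^\beta$; the lower bound is for one Euler substep. Putting ones on the diagonal of the weight matrix gives consistency for every bounded feature law and, for suitable $K$, the minimax order $N^{-\beta/(2\beta+\ell)}$.

{\bf 2020 AMS Classification.} 35R02, 62H30, 62G20, 65F55, 60B20.
\end{abstract}

\section{Introduction}
In \cite{BGL}, Budd, Van Gennip, and Latz define an SDIE scheme for the fidelity forced Allen--Cahn equation on a graph and turn it into a classification algorithm. The graph Laplacian is too large to store, so they replace it by a rank $K$ matrix obtained from the Nystr\"om extension. They compute the diffusion by a Strang formula and the forcing term by the Euler method of \cite{MKB}. The rank reduction is treated as a source of numerical error.

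Three of their findings are hard to explain from that point of view. The Euler method gives the best segmentations, though it is never the most accurate in their tests. Varying the SDIE time step changes the runtime but hardly the result. The kernel width has almost no effect. This leads to our question.
\begin{quote}
\emph{As the rank and the amount of data grow, what does the output of the rank-reduced algorithm converge to?}
\end{quote}
We show that, for small $\varepsilon$, the rank reduction is what transfers the labels to the unlabelled vertices. The resulting classifier can be statistically consistent in situations where the exact scheme cannot.

\subsection{Contributions of this work}
The asymptotic statements below refer to the model of Section \ref{ground}: independent data with bounded features, a fixed Gaussian kernel, and a fixed proportion $\rho$ of labels. Those about the output of the algorithm also require Assumption \ref{main}, in particular $K\to\infty$, $K=o(N)$, and $\varepsilon\le N^{-1/2}$. Arithmetic is exact throughout. We have:
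\begin{itemize}
\item Reduced the algorithm, with explicit error terms, to thresholding its own forcing term (Theorem \ref{reduce}).
\item Given a three-colour example on which the exact scheme fails for every time step, $\varepsilon$, fidelity strength, constant initial value, and stopping time (Theorem \ref{three}).
\item Proved that the Nystr\"om extension of \cite{BGL} has off-diagonal error $K^{-1/2+o(1)}$ in probability, for feature laws that are regular in the sense of Definition \ref{regular} (Theorem \ref{nys}).
\item Proved, for these laws, that the output converges to the set where the class probability exceeds an explicit level $t$ (Theorem \ref{consistent}). With one Euler substep, initial value $a<\frac12$, and fidelity strength $\hat\mu$,
\[
t=\frac{\frac12-a}{\rho\,\varepsilon\hat\mu}.
\]
This involves neither the time step nor the kernel width. The choice $t=\frac12$ gives the Bayes classifier. If the weight matrix has unit diagonal, no regularity is needed.
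\item Shown, for uniform features and H\"older class probabilities, that the unit diagonal attains the minimax order of excess risk for suitable $K$. With the zero diagonal of \cite{BGL}, one Euler substep, and $K$ a power of $N$, the sharp order is logarithmic (Theorem \ref{rates}).
\end{itemize}

\subsection{Background}
Classification by graph Allen--Cahn and MBO dynamics on a Nystr\"om subspace goes back to \cite{BF,MKB}. That the exact schemes pin for small parameters is known from \cite{vGGOB,BvG}, and Corollary \ref{pin} is a variant of this fact. Laux and Lelmi \cite{LL1,LL2} obtain large data limits of the MBO energy and dynamics, the latter with spectral truncation. They let the kernel width tend to zero and keep enough eigenvectors to approximate the heat flow. In our regime the rank-reduced iteration does not approximate the exact one. We know of no earlier proof of Bayes consistency for a Nystr\"om-based MBO or Allen--Cahn algorithm. For minimisers of a graph total variation energy, see \cite{GTM}.

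Least squares on a spectral subspace is a classical method. Belkin and Niyogi \cite{BN} use Laplacian eigenvectors, Green, Balakrishnan, and Tibshirani \cite{GBT} prove minimax rates for such regression with a shrinking kernel width, and Rudi, Camoriano, and Rosasco \cite{RCR} show that the Nystr\"om rank acts as a regularisation parameter. Gaussians of fixed width approximate only at a logarithmic rate under a polynomial norm constraint \cite{SZ}, but reach minimax rates with exponentially small regularisation, as shown by Lin and Reimherr \cite{LR}. Theorem \ref{rates} shows that the diagonal of the weight matrix decides which of these two behaviours the algorithm has.

As \cite{BGL} observes, the zero diagonal makes the sampled block indefinite. The Nystr\"om extension of an indefinite matrix can have arbitrarily large error, and the guarantees in \cite{NP,CNNP,BMR} are obtained by truncating or replacing the core matrix. We have to analyse it unmodified. For this we adapt the rotation argument that Kane \cite{Kane} used for polynomial threshold functions, and use Lindeberg replacement for resolvents as in \cite{Chat}.

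\subsection{Groundwork}\label{ground}
\paragraph{The graph.}
Let $V=\{1,\dots,N\}$, with features $z_i$ in a fixed cube $Q\subset\mathbb R^\ell$ and labels $y_i\in\{0,1\}$. We scale the features so that the similarity function is $\Omega(z,z')=e^{-|z-z'|^2/2}$. Put $\omega_{ij}=\Omega(z_i,z_j)$ for $i\ne j$. We call the weights \emph{hollow} if $\omega_{ii}=0$, as in \cite{BGL}, and \emph{looped} if $\omega_{ii}=1$. Let $d=\omega\one$ and $\Delta=I-\operatorname{diag}(d)^{-1}\omega$.

The labels are known on a set $Z$ of size $\rho N$, where $0<\rho<1$. Products of vectors are vertexwise. Set $\tilde f=\chi_Zy$ and $M=\hat\mu\operatorname{diag}(\chi_Z)$, with $\hat\mu>0$.

\paragraph{The exact scheme.}
Let $\mathcal S_s$ be the flow of $dv/ds=-\Delta v-M(v-\tilde f)$. It preserves $[0,1]^V$. For $0<\tau\le\varepsilon$ put $\lambda=\tau/\varepsilon$. If $\lambda<1$, let $\Theta_\lambda(x)$ be the point of $[0,1]$ nearest to $\frac12+(x-\frac12)/(1-\lambda)$, and let $\Theta_1(x)=1\{x\ge\frac12\}$. The SDIE scheme is
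\begin{equation}\label{exact}
u_{n+1}=\Theta_\lambda(\mathcal S_\tau u_n),\qquad u_0=\tilde f\text{ on }Z,\qquad u_0=a\text{ on }V\setminus Z,
\end{equation}
where $a\in[0,1]$. The case $\lambda=1$ is the MBO scheme. In \cite{BGL}, $a=0.49$.

\paragraph{The algorithm.}
Choose a set $X$ of \emph{landmarks} uniformly at random, with $K/2$ in $Z$ and $K/2$ outside. Put
\[
\hat\omega=\omega_{VX}\omega_{XX}^{-1}\omega_{VX}^T,\qquad \hat d=\hat\omega\one,\qquad\hat D=\operatorname{diag}(\hat d).
\]
For looped weights, landmarks with equal features are counted once in these matrices. Algorithm 1 of \cite{BGL} returns a diagonal $\Lambda$ and a matrix $U$ whose columns are an orthonormal basis of $\ran(\hat D^{-1/2}\omega_{VX})$, such that $U(I-\Lambda)U^T=\hat D^{-1/2}\hat\omega\hat D^{-1/2}$. Set $U_1=\hat D^{-1/2}U$, $U_2=\hat D^{1/2}U$, and $\hat\Delta=U_1\Lambda U_2^T$. Given numbers of substeps $k,k_b\in\mathbb N$, let
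\[
T=\big(e^{-\tau M/2k}e^{-\tau\hat\Delta/k}e^{-\tau M/2k}\big)^k,\qquad R=U_1(I+\tau\Lambda/k_b)^{-1}U_2^T,\qquad\vartheta=\tau\hat\mu/k_b.
\]
\begin{mydef}[The rank-reduced algorithm]
Let $b=v_{k_b}$, where
\begin{equation}\label{euler}
v_0=0,\qquad v_{r+1}=R\big(v_r+\vartheta\chi_Z(y-v_r)\big).
\end{equation}
Starting from the $u_0$ of \eqref{exact}, the algorithm iterates
\begin{equation}\label{alg}
u_{n+1}=\Theta_\lambda(Tu_n+b).
\end{equation}
It is \emph{well defined} if $\hat d>0$ and the inverses above exist.
\end{mydef}
Since $e^{-s\hat\Delta}=I+U_1(e^{-s\Lambda}-I)U_2^T$, this is Algorithm 2 of \cite{BGL}, with $b$ computed from their equation (A.2) as specified in their Section 4.2. We shall also need
\[
P:=U_1U_2^T.
\]
This is the projection onto $\hat D^{-1}\ran\omega_{VX}$ that is orthogonal for the inner product with weights $\hat d_i$. It fixes $\one$, because $\hat d\in\ran\omega_{VX}$.

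\paragraph{The statistical model.}
The pairs $(z_i,y_i)$ are independent, $z_i$ has law $\pi$ on $Q$, and $\eta(z)=\PP(y_i=1\mid z_i=z)$. The set $Z$ is uniformly random, and $(Z,X)$ is independent of the data. We identify a function on $Q$ with its vector of values at the $z_i$. For $u\in[0,1]^V$ define
\[
\cE_t(u)=\frac1N\sum_{i\notin Z}|\eta_i-t|\,\big|u_i-1\{\eta_i>t\}\big|.
\]
For binary $u$, the quantity $2\cE_{1/2}(u)/(1-\rho)$ is the expected misclassification rate on $V\setminus Z$, given the observations, minus that of the Bayes classifier.

We write $|\cdot|$ for the Euclidean norm, $\|u\|_N=|u|/\sqrt N$, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. ``With high probability'' means with probability tending to one, and $O_P,o_P$ denote orders in probability. The constants $c,C>0$ may change from line to line and do not depend on $N$, $K$, $n$, $\tau$, or $\varepsilon$.

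\paragraph{The Gaussian space.}
Let $\cH=\ell^2(\mathbb N_0^\ell)$ and $\phi(z)=(e^{-|z|^2/2}z^\nu/\sqrt{\nu!})_\nu$, so that $\langle\phi(z),\phi(z')\rangle=\Omega(z,z')$. We view $v\in\cH$ as the function $v(z)=\langle v,\phi(z)\rangle$. Differentiating $\Omega$ shows that $|\partial^\nu v|\le C_\nu\|v\|_\cH$.

Let $\Pi_m$ project onto the space $\cH_m$ of functions $e^{-|z|^2/2}p(z)$, with $p$ a polynomial of degree at most $m$. By the Weierstrass theorem, $\bigcup_m\cH_m$ is dense in $L^2(\pi)$. The remainder of the exponential series gives
\begin{equation}\label{tail}
\|(I-\Pi_m)\phi(z)\|_\cH\le(C/m)^{m/2}\qquad(z\in Q).
\end{equation}
If $F$ lies in a fixed ball of the H\"older space $C^\beta(Q)$, then for each $m\ge1$ there is $v\in\cH_m$ with
\begin{equation}\label{jackson}
\sup_Q|F-v|\le Cm^{-\beta},\qquad\|v\|_\cH\le(Cm)^{m/2}.
\end{equation}
Indeed, apply Jackson's theorem \cite{Timan} to $e^{|z|^2/2}F$. The resulting polynomial is bounded on $Q$, so its coefficients are at most $C^m$, and $\sqrt{\nu!}\le m^{m/2}$ for $|\nu|\le m$.

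Finally, define $\Phi:\mathbb R^X\to\cH$ by $\Phi\bc=\sum_{j\in X}\bc_j\phi(z_j)$, and put $S=\Phi\Phi^*$.

\subsection{Paper outline}
Section \ref{dyn} compares the two iterations \eqref{exact} and \eqref{alg}. Section \ref{nyssec} controls the Nystr\"om extension. Section \ref{limit} proves consistency and the rates. Section \ref{exp} sets the formula for $t$ beside the experiments of \cite{BGL}.

\section{The exact scheme and the rank-reduced scheme}\label{dyn}
\subsection{Reduction to a single thresholding}
For $n\ge1$ put $\alpha_n=(1-\lambda)^n/(1-(1-\lambda)^n)$. For the MBO scheme $\alpha_n=0$.

\begin{lem}\label{scalar}
Let $x_0=a$ and $x_{j+1}=\Theta_\lambda(x_j+\lambda p_j)$, and let $\alpha>\alpha_n$. If $p_j\ge\frac12-a+\alpha$ for all $j$, then $x_n=1$. If $p_j\le\frac12-a-\alpha$ for all $j$, then $x_n=0$.
\end{lem}
\begin{proof}
We prove the first claim; the second is symmetric. If $\lambda=1$, then $x_j\ge a$ implies $x_{j+1}=1$. If $\lambda<1$, then
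\[
x_{j+1}\ge\min\Big\{1,\ a-\alpha+\frac{x_j-(a-\alpha)}{1-\lambda}\Big\}.
\]
By induction $x_n\ge\min\{1,a-\alpha+\alpha(1-\lambda)^{-n}\}=\min\{1,a+\alpha/\alpha_n\}=1$.
\end{proof}

\begin{cor}[Cf. {\cite[Theorem 4.2]{vGGOB}}]\label{pin}
If $\varepsilon+\alpha_n<\frac12-a$, then the exact scheme \eqref{exact} has $u_n=0$ on $V\setminus Z$, whatever the data and $\hat\mu$.
\end{cor}
\begin{proof}
For $v\in[0,1]^V$ we have $|(\Delta v)_i|\le1$. Hence $(\mathcal S_\tau u)_i\le u_i+\lambda\varepsilon$ for $i\notin Z$, and Lemma \ref{scalar} applies.
\end{proof}

All the segmentations in \cite{BGL} use $\varepsilon\le0.003$ and $\frac12-a=0.01$. For those parameters, \eqref{exact} therefore ends at the empty segmentation. The algorithm behaves differently because, as $\tau\to0$, the matrix $R$ tends to $P$ and not to $I$.

\begin{thm}\label{reduce}
Suppose that the algorithm is well defined. Put $E=T-e^{-\tau M}$ and $e_i=\lambda^{-1}\sum_j|E_{ij}|$.
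\begin{enumerate}
\item[(a)] If $i\notin Z$ and $|b_i/\lambda-(\frac12-a)|>e_i+\alpha_n$, then the iterates \eqref{alg} satisfy
\[
(u_n)_i=1\{b_i/\lambda>\tfrac12-a\}.
\]
\item[(b)] Suppose that
\begin{equation}\label{good}
|\hat\omega_{ij}|\le2\quad\text{and}\quad\hat d_i\ge c_0N\qquad\text{for all }i,j.
\end{equation}
There are $c,C>0$, depending only on $c_0$ and $k$, such that for $\tau\le c$
\[
\|P\|+\|R\|\le C,\qquad\|R\|_F\le C\sqrt K,\qquad\|R-P\|\le C\tau,\qquad\|e\|_N\le C\varepsilon\sqrt K.
\]
\end{enumerate}
\end{thm}
\begin{proof}
(a) For $i\notin Z$ we have $(Tu_j+b)_i=(u_j)_i+b_i+(Eu_j)_i$ and $|(Eu_j)_i|\le\lambda e_i$. Apply Lemma \ref{scalar}.

(b) By \eqref{good}, $c_0N\le\hat d_i\le2N$. So $\|U_1\|\|U_2\|\le C$ and $\|\Lambda\|\le1+2/c_0$. As $\Lambda$ has at most $K$ rows, this gives the first three bounds. It also gives $\|e^{-\tau\hat\Delta/k}\|\le C$ and $\|e^{-\tau\hat\Delta/k}-I\|_F\le C\tau\sqrt K$. Replacing the $k$ factors $e^{-\tau\hat\Delta/k}$ in $T$ by $I$, one at a time, we get $\|E\|_F\le C\tau\sqrt K$. By Cauchy--Schwarz, $\|e\|_N\le\|E\|_F/\lambda$.
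\end{proof}

\begin{nb}
If $k_b=1$, then $b/\lambda=\varepsilon\hat\mu R\tilde f$. Up to the errors in the theorem, the algorithm thus computes the weighted least-squares fit $P\tilde f$ and thresholds it at $(\frac12-a)/(\varepsilon\hat\mu)$. The ratio $\lambda$ only sets the number of iterations needed.
\end{nb}

\subsection{An example on which the exact scheme fails for all parameters}
Corollary \ref{pin} can be avoided by increasing $\varepsilon$. At a fixed kernel width there is a second obstruction, which no such tuning removes.

\begin{thm}\label{three}
Let $\ell=1$, $\pi=0.1\,\delta_{-1}+0.1\,\delta_0+0.8\,\delta_1$, $\eta(\pm1)=1$, and $\eta(0)=0$. Let the weights be hollow or looped. With high probability as $N\to\infty$, the exact scheme \eqref{exact} satisfies
\[
\cE_{1/2}(u_n)\ge(1-\rho)/21
\]
simultaneously for all $0<\tau\le\varepsilon$, $\hat\mu>0$, $a\in[0,1]$, and $n\ge0$.
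\end{thm}
\begin{proof}
Let $A,B,C$ be the sets of unlabelled vertices of colour $-1,0,1$ respectively, and $A',B',C'$ the corresponding subsets of $Z$. Let $\mathcal K$ be the polytope of those $u\in[0,1]^V$ that are constant on these six classes and obey
\begin{equation}\label{order}
u_A\le u_B\le u_C\le u_{C'},\qquad u_{B'}\le u_B,\qquad u_A\le u_{A'}\le u_{C'}.
\end{equation}
It contains $u_0$ and is preserved by the monotone map $\Theta_\lambda$. We show that $\mathcal S_\tau$ preserves it too.

Let $p_z$ be the probability on $\{-1,0,1\}$ with $p_z(x)\propto\pi(\{x\})\Omega(z,x)$. Its mean $\bar x(z)$ is positive for $z\ge-1$, because $8>e^2$. Since $\partial_z\log p_z(x)=x-\bar x(z)$, both $p_z(-1)$ and $p_z(0)$ are strictly decreasing on $[-1,1]$.

Let $W\ne\emptyset,V$ be an upper level set of some $u\in\mathcal K$. By \eqref{order}, either $W\supseteq C\cup C'$, or $W=C'$, or $W=A'\cup C'$. For a vertex $i$ of colour $z$, the number $q_i(W)=d_i^{-1}\sum_{j\in W}\omega_{ij}$ converges in probability to, respectively,
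\[
1-\theta p_z(-1)-\theta'p_z(0),\qquad\rho\big(1-p_z(-1)-p_z(0)\big),\qquad\rho\big(1-p_z(0)\big),
\]
where $\theta,\theta'\ge0$ are not both zero. Each limit is strictly increasing in $z$, and there are finitely many cases. So with high probability $q_i(W)\le q_j(W)$ for all such $W$ whenever $z_i<z_j$. This event does not involve the parameters. If $z_i=z_j$ and $W$ contains both or neither of $i,j$, then $q_i(W)=q_j(W)$ exactly.

Now let $u\in\mathcal K$, and suppose that one of the inequalities $u_i\le u_j$ in \eqref{order} is an equality. In each of them $z_i\le z_j$. Write $u$ as a constant plus a non-negative combination of indicators of its upper level sets. Each of these sets contains both or neither of $i,j$. As $(-\Delta\chi_W)_i=q_i(W)-(\chi_W)_i$, we get $(-\Delta u)_i\le(-\Delta u)_j$.

The forcing $M(\tilde f-u)$ equals $\hat\mu(1-u)\ge0$ on $A'\cup C'$, is non-positive on $B'$, and vanishes elsewhere. So it obeys the same inequality. The vector field thus points weakly inwards on every face of $\mathcal K$, and $\mathcal K$ is invariant.

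Hence $(u_n)_A\le(u_n)_B$ for all $n$, whereas the correct labels are $1$ on $A$ and $0$ on $B$. Therefore $\cE_{1/2}(u_n)\ge\min\{|A|,|B|\}/2N$, which tends to $(1-\rho)/20$ in probability.
\end{proof}

\section{Convergence of the Nystr\"om extension}\label{nyssec}
The features of the landmarks are $K$ independent samples from $\pi$. Let $\delta_K$ be the maximum of $|\hat\omega_{ij}-\Omega(z_i,z_j)|$ over all pairs other than those with $i=j\in X$. The bounds in this section are uniform in $N$.

\subsection{Hollow weights}
Here $\omega_{XX}=\Phi^*\Phi-I$, which is invertible exactly when $S-I$ is. The matrices $\hat\omega$ and $\omega$ agree on the rows and columns in $X$. Since $\Phi(\Phi^*\Phi-I)^{-1}\Phi^*=I+(S-I)^{-1}$,
\begin{equation}\label{resolvent}
\hat\omega_{ij}-\Omega(z_i,z_j)=\langle\phi(z_i),(S-I)^{-1}\phi(z_j)\rangle\qquad(i,j\notin X).
\end{equation}
The eigenvalues of $\EE S$ are proportional to $K$. If $\pi$ has infinite support, infinitely many of them pass through $1$ as $K$ grows. Concentration of $S$ about its mean therefore cannot bound \eqref{resolvent} for all $K$. We use instead the fluctuations of $S$ to keep its spectrum away from $1$.

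\begin{mydef}\label{regular}
The law $\pi$ is \emph{regular} if there are $c>0$ and finitely many $C^\infty$ maps $g_j:[0,1]^{s_j}\to Q$, whose images cover $\supp\pi$, such that $\pi\ge c\,(g_j)_\#\mathrm{Leb}$ for each $j$.
\end{mydef}
Atoms are regular, as are laws with a density bounded below on a cube or on a closed smooth submanifold. So are finite mixtures of these.

\begin{thm}\label{nys}
Let $\pi$ be regular, the weights hollow, and $\gamma>0$. With high probability as $K\to\infty$, the matrix $\omega_{XX}$ is invertible, $\|\omega_{XX}^{-1}\|\le K$, and $\delta_K\le K^{-1/2+\gamma}$.
\end{thm}
\begin{proof}
Factors $K^{o(1)}$ below are deterministic and depend only on $\pi$.

\textbf{Step 1: coordinates.}
Put $\|v\|_K^2=\|v\|_\cH^2+K\int v^2\,d\pi$. If $\|v\|_K\le1$, then $\|v\circ g_j\|_{L^2}\le CK^{-1/2}$, and $\|v\circ g_j\|_{H^r}\le C_r$ for every $r$. Interpolating, with $r$ arbitrarily large, and using Sobolev embedding gives
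\begin{equation}\label{C1}
\|v\circ g_j\|_{C^1}\le K^{-1/2+o(1)}.
\end{equation}
Let $m=\lceil\log K\rceil$, so that $J:=\dim\cH_m=K^{o(1)}$. Take a $\|\cdot\|_K$-orthonormal basis $w_1,\dots,w_J$ of $\cH_m$, and identify elements of $\cH_m$ with their coordinate vectors. Put $\bw(z)=(w_1(z),\dots,w_J(z))^T$. By \eqref{C1},
\[
\zeta:=\sup_{z\in\supp\pi}|\bw(z)|^2\le K^{-1+o(1)}.
\]
In this basis the form $\langle v,(S-I)w\rangle$ has the matrix
\[
H=\bar H+\sum_{j\in X}\Xi_j,\qquad\Xi_j=\bw(z_j)\bw(z_j)^T-\int\bw\bw^T\,d\pi,
\]
where $\bar H$ is the matrix of $K\int vw\,d\pi-\langle v,w\rangle$. The $\Xi_j$ are independent and centred, with $\|\Xi_j\|_F\le2\zeta$. Let $G$ be a centred Gaussian symmetric matrix with the covariance of $\sum_j\Xi_j$. Then $\EE\|G\|_F^2\le4K\zeta^2$, so
\begin{equation}\label{Gsmall}
\PP(\|G\|>K^{-1/4})\le K^{-1/2+o(1)}.
\end{equation}

\textbf{Step 2: almost null vectors of $\bar H$ fluctuate.}
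We claim that, uniformly in $v\in\cH_m$,
\begin{equation}\label{fluct}
\|v\|_K=1\ \text{ and }\ |\bar Hv|\le2K^{-1/4}\qquad\Longrightarrow\qquad\Var(v^TGv)\ge K^{-1-o(1)}.
\end{equation}
Put $\psi=\sqrt Kv$, so that $\Var(v^TGv)=K^{-1}\Var_\pi(\psi^2)$. The numbers $\int\psi^2d\pi$ and $\|v\|_\cH^2$ have sum $1$ and difference $v^T\bar Hv$. Hence $\int\psi^2d\pi=\frac12+o(1)$. For fixed $w\in\bigcup_j\cH_j$ and large $K$,
\[
\Big|\int\psi w\,d\pi\Big|\le K^{-1/2}\big(\|w\|_\cH+2K^{-1/4}\|w\|_K\big)\to0.
\]
By density, $\int\psi w\,d\pi\to0$ for every $w\in L^2(\pi)$, uniformly in $v$. Take for $w$ the density of $(g_1)_\#\mathrm{Leb}$ with respect to $\pi$, which is bounded. Then the mean of $\psi\circ g_1$ tends to zero. The cube is connected, so $|\psi\circ g_1|\le\frac14$ at some point.

By \eqref{C1}, $\psi\circ g_1$ has Lipschitz constant at most $K^{o(1)}$. Therefore $\psi^2\le\frac14$ on a set of $\pi$-measure at least $K^{-o(1)}$. As $\psi^2$ has mean $\frac12+o(1)$, this proves \eqref{fluct}.

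\textbf{Step 3: the Gaussian matrix.}
Let $0<h\le K^{-1/4}$, let $G'$ be an independent copy of $G$, and put $H(\theta)=\bar H+G\cos\theta+G'\sin\theta$. By Rellich's theorem \cite[Chapter II]{Kato}, its eigenvalues can be labelled as analytic functions $\mu_1(\theta),\dots,\mu_J(\theta)$. For all but finitely many $x$, the function $\det(H(\theta)-xI)$ is a non-zero trigonometric polynomial of degree at most $J$. It has at most $2J$ zeros in $[0,2\pi)$, counted with multiplicity. The area formula gives
\begin{equation}\label{crofton}
\int_0^{2\pi}\sum_j|\mu_j'(\theta)|\,1\{|\mu_j(\theta)|\le h\}\,d\theta\le4Jh.
\end{equation}
The derivatives of the branches through a given eigenvalue are the eigenvalues of $H'(\theta)$ compressed to its eigenspace. So the integrand is at least $|v^TH'(\theta)v|$, for any unit eigenvector $v$ of $H(\theta)$ with eigenvalue in $[-h,h]$. For each $\theta$, the pair $(H(\theta),H'(\theta))$ has the law of $(\bar H+G,G')$.

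Let $\mathcal B$ be the event that $\|G\|\le K^{-1/4}$ and $\bar H+G$ has an eigenvalue in $[-h,h]$. On $\mathcal B$ choose a corresponding unit eigenvector $v$, measurably in $G$. It satisfies the hypothesis of \eqref{fluct}, so $\EE(|v^TG'v|\mid G)\ge K^{-1/2-o(1)}$. Taking expectations in \eqref{crofton} yields $\PP(\mathcal B)\le hK^{1/2+o(1)}$. With \eqref{Gsmall}, the least singular value obeys
\begin{equation}\label{gauss}
\PP\big(\sigma_{\min}(\bar H+G)\le h\big)\le\big(hK^{1/2}+K^{-1/2}\big)K^{o(1)}.
\end{equation}

\textbf{Step 4: replacement.}
Fix $0<\gamma'<\min\{\gamma,\frac16\}$ and take $h=K^{-1/2-\gamma'}$. For symmetric $B$ let
\[
\Psi(B)=h^2\tr(B^2+h^2I)^{-1}=h\operatorname{Im}\tr(B-\mathrm ihI)^{-1}\in[0,J].
\]
Applying \eqref{gauss} at the scale $hK^{\gamma'/2}$ gives
\[
\EE\Psi(\bar H+G)\le J\big(K^{-\gamma'/2+o(1)}+K^{-\gamma'}\big)\to0.
\]
By the resolvent identity, the third derivative of $\Psi$ in a direction $\Xi$ is at most $6Jh^{-3}\|\Xi\|^3$ in absolute value. Replace the $\Xi_j$, one at a time, by independent centred Gaussian matrices of the same covariance. The Frobenius norms of these have third moments at most $C\zeta^3$. The Taylor terms up to second order have equal expectations, so
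\[
|\EE\Psi(H)-\EE\Psi(\bar H+G)|\le CJK\zeta^3h^{-3}\le K^{-1/2+3\gamma'+o(1)}\to0.
\]
Since $\Psi(H)\ge\frac12$ when $\sigma_{\min}(H)\le h$, we have $\|H^{-1}\|\le1/h$ with high probability.

\textbf{Step 5: removing the truncation.}
For large $K$ the right side of \eqref{tail} is at most $K^{-10}$. So $S_m=\Pi_mS\Pi_m$ satisfies $\|S-S_m\|\le2K^{-9}$. Let $L:\mathbb R^J\to\cH_m$ send coordinates to functions. Then $\|L\|\le1$ for the norm of $\cH$, and $H=L^*(S_m-I)L$. Thus $(S_m-I)^{-1}$ equals $LH^{-1}L^*$ on $\cH_m$ and $-I$ on $\cH_m^\perp$. Its norm is at most $1/h$.

A Neumann series now gives $\|(S-I)^{-1}\|\le2/h\le K$ and, for $z,z'\in\supp\pi$,
\[
\langle\phi(z),(S-I)^{-1}\phi(z')\rangle=\bw(z)^TH^{-1}\bw(z')+O(K^{-7}).
\]
The main term is at most $\zeta/h\le K^{-1/2+\gamma'+o(1)}$ in absolute value. By \eqref{resolvent} this bounds $\delta_K$. Finally, $S$ and $\Phi^*\Phi$ have the same non-zero eigenvalues, so $\|\omega_{XX}^{-1}\|\le K$.
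\end{proof}

\subsection{Looped weights}
Let $\Pi_X$ be the orthogonal projection onto $\ran\Phi$, and put $\varrho_K=\sup_{z\in\supp\pi}\|(I-\Pi_X)\phi(z)\|_\cH$. The Gaussian kernel is strictly positive definite, so $\omega_{XX}$ is invertible, and $\hat\omega_{ij}=\langle\phi(z_i),\Pi_X\phi(z_j)\rangle$. Hence $\delta_K\le\varrho_K^2$. The next lemma is a norming set argument of the kind used in scattered data approximation \cite{Wend}.

\begin{lem}\label{power}
For every $\pi$ we have $\varrho_K\to0$ in probability. If $\pi\ge c\,\mathrm{Leb}$ on some ball $B\subseteq Q$, then there is $c_1>0$ such that, for $m=\lfloor c_1K^{1/\ell}\rfloor$, we have $\varrho_K\le(C/m)^{m/2}$ with high probability.
\end{lem}
\begin{proof}
The landmarks become dense in the compact set $\supp\pi$, and $\phi$ is Lipschitz. This gives the first claim.

The sets $\{p>0\}$ with $\deg p\le m$ have Vapnik--Chervonenkis dimension at most $J=\binom{m+\ell}{\ell}$. On such a class, the largest difference between $\pi$ and the empirical measure of $K$ samples has mean at most $C\sqrt{J/K}$ and variance $O(1/K)$ \cite{DL}. For small $c_1$ it is therefore at most $c\,\mathrm{Leb}(B)/4$ with high probability.

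On that event let $\deg p\le m$ and $p_*=\max_{j\in X}|p(z_j)|$. The sets $\{\pm p>p_*\}$ contain no landmark, so $|p|\le p_*$ on a set $B'\subseteq B$ of at least half the volume of $B$. The Remez inequality of \cite{BG} states that
\[
\sup_Q|p|\le\big(4\ell\,\mathrm{Leb}(Q)/\mathrm{Leb}(B')\big)^m\sup_{B'}|p|.
\]
Thus $\sup_Q|p|\le C^mp_*$.

A unit vector $v\perp\ran\Phi$ vanishes at the landmarks. Write $\Pi_mv=e^{-|z|^2/2}p$. By \eqref{tail}, $p_*\le(C/m)^{m/2}$. The last bound and \eqref{tail} then give $\sup_Q|v|\le(C/m)^{m/2}$, with a larger $C$. Taking the supremum over $v$ bounds $\varrho_K$.
\end{proof}

\section{The large data limit of the algorithm}\label{limit}
In this section $u_n$ denotes the iterates \eqref{alg}. Define the \emph{gain}
\begin{equation}\label{gain}
\kappa=\lambda^{-1}\big(1-(1-\rho\vartheta)^{k_b}\big).
\end{equation}
If $k_b=1$, then $\kappa=\rho\varepsilon\hat\mu$. In general, $\kappa/(\rho\varepsilon\hat\mu)\in[1-\rho\tau\hat\mu/2,\,1]$ when $\tau\hat\mu\le1$.

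\begin{ass}\label{main}
The law $\pi$ and the numbers $\rho$, $k$, $k_b$, $a\in[0,\frac12)$, and $t>0$ are fixed. As $N\to\infty$, the other parameters satisfy
\[
K\to\infty,\qquad K/N\to0,\qquad0<\tau\le\varepsilon\le N^{-1/2},\qquad\tau\hat\mu\le1,\qquad\kappa t=\tfrac12-a.
\]
Either the weights are looped, or they are hollow and $\pi$ is regular.
\end{ass}
Suprema and infima over $n$ are taken over all $n\ge1$ with $(1-\lambda)^n\le1/N$. For the MBO scheme this is every $n\ge1$.

\subsection{Consistency}
Put $\sd(z)=\int\Omega(z,z')\,d\pi(z')$, a smooth positive function, and
\[
\mathcal A=\inf_{\bc}\|\sd\eta-\omega_{VX}\bc\|_N.
\]

\begin{prop}\label{oracle}
Under Assumption \ref{main}, with high probability the algorithm is well defined and \eqref{good} holds with $c_0=\frac12\min_Q\sd$. Moreover, uniformly in $\eta$,
\[
\sup_n\cE_t(u_n)\le C(\mathcal A+\delta_K)+O_P\big(\sqrt{K/N}\big).
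\]
\end{prop}
\begin{proof}
The average of the unit vectors $\phi(z_j)$ over $V$ lies within $O_P(N^{-1/2})$ of its mean in $\cH$. Hence
\begin{equation}\label{degree}
\max_i|\hat d_i/N-\sd(z_i)|\le\delta_K+O_P(N^{-1/2}).
\end{equation}
By Theorem \ref{nys} or Lemma \ref{power}, $\delta_K=o_P(1)$. This gives \eqref{good}. Then $\|\Lambda\|\le C$, so $I+\tau\Lambda/k_b$ is invertible for large $N$. We work on this event. It depends only on the features and $X$, as do $P$ and $R$.

\emph{Bias.} The matrix $I-P$ is bounded and annihilates $N\hat D^{-1}\omega_{VX}\bc$ for every $\bc$. So \eqref{degree} gives
\begin{equation}\label{bias}
\|(I-P)\eta\|_N\le C(\mathcal A+\delta_K)+O_P(N^{-1/2}).
\end{equation}

\emph{Noise.} Let $q_r=1-(1-\rho\vartheta)^r$ and
\[
\xi_r=\chi_Z(y-\eta)+(1-q_r)(\chi_Z-\rho\one)\eta.
\]
Condition on the features and $X$. Then $Z\cap X$ and $Z\setminus X$ are independent uniform subsets of $X$ and $V\setminus X$, of sizes $K/2$ and $\rho N-K/2$. So the covariance matrix of $\chi_Z$ has norm at most $\frac12$. Given also $Z$, the first term of $\xi_r$ has independent centred entries of variance at most $\frac14$. The covariance of $\xi_r$ thus has norm at most $1$. Its mean has entries $O(1)$ on $X$ and $O(K/N)$ elsewhere. Therefore the conditional expectation of $\|R\xi_r\|_N^2$ is at most $\|R\|_F^2/N+CK/N$, and
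\begin{equation}\label{noise}
\|R\xi_r\|_N=O_P\big(\sqrt{K/N}\big).
\end{equation}

\emph{The forcing term.} Since $q_{r+1}=q_r+\rho\vartheta(1-q_r)$, the recursion \eqref{euler} can be written
\[
v_{r+1}-q_{r+1}\eta=R\big((\one-\vartheta\chi_Z)(v_r-q_r\eta)\big)+q_{r+1}(R-I)\eta+\vartheta R\xi_r.
\]
Here $0\le\vartheta\le1$, and $\rho\vartheta=q_1\le\dots\le q_{k_b}=\lambda\kappa$. Iterating $k_b$ times, with Theorem \ref{reduce}(b) and \eqref{noise}, gives
\begin{equation}\label{bclose}
\|b/\lambda-\kappa\eta\|_N\le C\|(I-P)\eta\|_N+O_P\big(\sqrt{K/N}\big).
\end{equation}

\emph{The labels.} Recall that $\frac12-a=\kappa t$. By Theorem \ref{reduce}(a), a vertex $i\notin Z$ contributes to $\cE_t(u_n)$ only if $\kappa|\eta_i-t|\le|b_i/\lambda-\kappa\eta_i|+e_i+\alpha_n$. Hence
\[
\kappa\,\cE_t(u_n)\le\|b/\lambda-\kappa\eta\|_N+\|e\|_N+\alpha_n.
\]
Finally $\|e\|_N\le C\sqrt{K/N}$ and $\alpha_n\le2/N$. Now use \eqref{bias} and \eqref{bclose}.
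\end{proof}

\begin{lem}\label{ridge}
For either choice of diagonal, uniformly in $v\in\cH$,
\[
\inf_\bc\|v-\omega_{VX}\bc\|_N\le O_P(K^{-1/4})\,\|v\|_\cH.
\]
\end{lem}
\begin{proof}
Repeated columns do not affect the infimum, so we keep all $K$ landmarks. Take $w=(S+I)^{-1}v$ and $\bc=\Phi^*w$. Then $\Phi\bc=v-w$, and
\[
|\bc|^2+\|w\|_\cH^2=\langle w,(S+I)w\rangle\le\|v\|_\cH^2.
\]
The vector $\omega_{VX}\bc$ consists of the values of $v-w$, except that for hollow weights $\bc$ is subtracted on $X$. The error is thus at most $\|w\|_N+|\bc|/\sqrt N$.

The operators $S/K$ and $N^{-1}\sum_{i\in V}\phi(z_i)\otimes\phi(z_i)$ are averages of independent terms with the same mean and unit Hilbert--Schmidt norm. They differ by $O_P(K^{-1/2})$ in norm. So $\|w\|_N^2\le|\bc|^2/K+O_P(K^{-1/2})\|w\|_\cH^2$.
\end{proof}

\begin{thm}[Consistency]\label{consistent}
Under Assumption \ref{main}, for every measurable $\eta:Q\to[0,1]$,
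\[
\sup_n\cE_t(u_n)\to0\quad\text{in probability}.
\]
In particular, the algorithm is Bayes consistent if $\kappa=1-2a$.
\end{thm}
\begin{proof}
For fixed $v\in\cH$, Lemma \ref{ridge} and the law of large numbers give $\mathcal A\le\|\sd\eta-v\|_{L^2(\pi)}+o_P(1)$. As $\cH$ is dense in $L^2(\pi)$, we have $\mathcal A=o_P(1)$. Apply Proposition \ref{oracle}.
\end{proof}

The law in Theorem \ref{three} is regular. On that example, the algorithm with $t=\frac12$ labels all but a vanishing proportion of the unlabelled vertices correctly, and the exact scheme cannot.

\subsection{Rates of convergence}
\begin{thm}[Rates]\label{rates}
Let Assumption \ref{main} hold and let $\beta>0$. The bounds in (a) and (b) are uniform over $\eta$ in any fixed ball of $C^\beta(Q)$.
\begin{enumerate}
\item[(a)] Let the weights be looped, let $\pi\ge c\,\mathrm{Leb}$ on some ball, and let $K\asymp N^{\ell/(2\beta+\ell)}$. Then
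\[
\sup_n\cE_t(u_n)=O_P\big(N^{-\beta/(2\beta+\ell)}\big).
\]
\item[(b)] Let the weights be hollow, and let $N^\gamma\le K\le N^{1-\gamma}$ for some $\gamma>0$. Then
\[
\sup_n\cE_t(u_n)=O_P\big((\log\log N/\log N)^\beta\big).
\]
\item[(c)] In (b), let $\pi$ be uniform on $Q=[-1,1]^\ell$, $k_b=1$, and $t=\frac12$. There are $c>0$ and class probabilities $\eta^{(N)}$ in the unit ball of $C^\beta(Q)$ for which, with high probability,
\[
\inf_n\cE_{1/2}(u_n)\ge c\,(\log\log N/\log N)^\beta.
\]
\end{enumerate}
\end{thm}
For uniform features, $N^{-\beta/(2\beta+\ell)}$ is the order of the minimax excess risk over a H\"older ball \cite{Yang,AT}.

\begin{proof}
(a) Take $m$ from Lemma \ref{power}, and apply \eqref{jackson} to $F=\sd\eta$ with degree $\lfloor m/2\rfloor$. The values of $\Pi_Xv$ form a vector in $\ran\omega_{VX}$. With high probability $|v-\Pi_Xv|\le\varrho_K\|v\|_\cH\le(C/m)^{m/4}$ on $\supp\pi$. Hence $\mathcal A+\delta_K\le CK^{-\beta/\ell}$, and Proposition \ref{oracle} gives the claim.

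(b) Apply \eqref{jackson} to $\sd\eta$ with $m=\lfloor c\log N/\log\log N\rfloor$, where $c$ is so small that $\|v\|_\cH\le K^{1/8}$. By Lemma \ref{ridge}, $\mathcal A\le Cm^{-\beta}+O_P(K^{-1/8})$. Conclude by Theorem \ref{nys} and Proposition \ref{oracle}.

(c) Let $m=\lceil8\log N/\log\log N\rceil$, so that the right side of \eqref{tail} is $N^{-4+o(1)}$. Write $x$ for the first coordinate of $z$. For a large constant $A$ put
\[
s(z)=(1-x^2)\sin(Amx),\qquad\eta^{(N)}=\tfrac12+r_N\big(\tfrac14+s\big),\qquad r_N=c(Am)^{-\beta}.
\]
For small $c$ this lies in the unit ball of $C^\beta(Q)$. We claim that
\begin{equation}\label{blind}
\|Ps\|_N\le C/A+o_P(1),
\end{equation}
with $C$ independent of $A$. Since $P$ is orthogonal for the weights $\hat d_i\asymp N$, it suffices to bound $N^{-1}\sum_is_iw_i$ in this way, uniformly over $w=\omega_{VX}\bc$ with $\|w\|_N\le1$.

For such $w$ we have $\bc=\omega_{XX}^{-1}w_X$, so $|\bc|\le K\sqrt N$ by Theorem \ref{nys}. Hence $\|\Phi\bc\|_\cH\le N^2$. Off $X$, the vector $w$ consists of the values of $\Phi\bc$. By \eqref{tail}, $g=\Pi_m\Phi\bc$ satisfies $|g(z_i)-w_i|\le1/N$ for $i\notin X$. The vertices in $X$ contribute at most $\sqrt{K/N}$ to the average, by Cauchy--Schwarz.

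Take an $L^2(\pi)$-orthonormal basis of $\cH_m$. Expanding in Legendre polynomials shows that its elements are bounded by $Cm^\ell$, and there are at most $Cm^\ell$ of them. By Chebyshev's inequality, their empirical Gram matrix over $V\setminus X$ and their vector of empirical inner products with $s$ lie within $o_P(1)$ of their means, in norm. Thus, uniformly in $w$,
\[
\|g\|_{L^2(\pi)}\le1+o_P(1),\qquad\frac1N\sum_is_iw_i=\int sg\,d\pi+o_P(1).
\]
The Legendre expansion also gives $\int_{-1}^1(1-x^2)p'^2\le m(m+1)\int_{-1}^1p^2$ when $\deg p\le m$. Integrating by parts in $x$,
\[
\Big|\int sg\,d\pi\Big|\le\frac1{Am}\int\big|\partial_x\big((1-x^2)g\big)\big|\,d\pi\le\frac CA\|g\|_{L^2(\pi)}.
\]
This proves \eqref{blind}.

As $k_b=1$, we have $b/\lambda=\kappa R\eta^{(N)}+(\kappa/\rho)R\xi_0$. Use $P\one=\one$, \eqref{noise}, Theorem \ref{reduce}(b), and $\sqrt{K/N}=o(r_N)$. They give
\[
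\big\|b/\lambda-(\tfrac12-a+\tfrac14\kappa r_N)\one\big\|_N+\|e\|_N+\sup_n\alpha_n\le\big(C/A+o_P(1)\big)r_N.
\]
By Theorem \ref{reduce}(a) and Markov's inequality, $u_n=1$ at all but $(C/A^2+o_P(1))N$ unlabelled vertices. But $\{s\le-\frac12\}$ has $\pi$-measure bounded below by an absolute constant, and there $\eta^{(N)}\le\frac12-\frac14r_N$. For $A$ large and fixed, this gives $\cE_{1/2}(u_n)\ge cr_N$.
\end{proof}

\begin{nb}
For the symmetric normalised Laplacian one takes $U_1=U_2=U$. Then $P$ projects onto $\hat D^{-1/2}\ran\omega_{VX}$. Theorems \ref{reduce}, \ref{consistent}, and \ref{rates}(a,b) hold with the same proofs, with $\sd^{1/2}\eta$ in place of $\sd\eta$.
\end{nb}

\section{Comparison with the image processing experiments}\label{exp}
Table \ref{tab} evaluates $t=(\frac12-a)/\kappa$ for the parameters reported in \cite[Section 4]{BGL}. This is only an illustration, since the experiments lie outside our hypotheses. Pixels are not independent, the reference and target images have different laws, and $\varepsilon=0.003$ exceeds $N^{-1/2}$ for these images.

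\begin{table}[ht]
\centering
\begin{tabular}{lcccccl}
\toprule
Example&$\rho$&$\varepsilon$&$\hat\mu$&$k_b$&$t$&Outcome reported in \cite{BGL}\\
\midrule
Two cows&$1/2$&0.003&30&1&0.22&errors 1.5--1.9\% for three values of $\tau$\\
Greyscale&$1/2$&0.00024&50&10&1.67&no segmentation found\\
&&&100&10&0.84&error 5.90\%, part of a cow missed\\
&&&150&10&0.56&error 5.82\%\\
&&&200&10&0.42&error 6.19\%\\
Many cows&$1/5$&0.003&30&1&0.56&mediocre\\
&&0.00025&500&1&0.40&considerably better\\
&&0.00025&400&10&0.50&considerably better\\
\bottomrule
\end{tabular}
\caption{The level $t$ in the experiments of \cite{BGL}. The greyscale errors are those for kernel width $\sigma=35$.}
\label{tab}
\end{table}

The one setting with $t>1$, for which the limit set $\{\eta>t\}$ is empty, is the one in which no segmentation was found. The results also suggest explanations for the three findings in the introduction. The Euler method applies $P$ to the labels, which the exact forcing term does not do. The time step enters \eqref{gain} only through a factor close to one. The kernel width affects the space used for the fit, but not the limit.

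\section{Conclusion}
Under Assumption \ref{main}, the rank-reduced SDIE algorithm is a plug-in classifier, and $\kappa=1-2a$ makes it Bayes consistent. For one Euler substep this is the rule $\hat\mu=(1-2a)/(\rho\varepsilon)$. The consistency comes from the rank reduction, since in this regime the exact scheme ends at the empty segmentation.

Three questions remain. We do not know whether Theorem \ref{consistent} holds for hollow weights without regularity of $\pi$. We have not treated reference and target data with different laws. Finally, with looped weights $\omega_{XX}$ is severely ill-conditioned, and we have not determined how much of the gain in Theorem \ref{rates}(a) survives in finite precision.

\begin{thebibliography}{99}
\bibitem{AT} J.-Y. Audibert and A. B. Tsybakov, Fast learning rates for plug-in classifiers, \emph{Ann. Statist.} 35 (2007).
\bibitem{BN} M. Belkin and P. Niyogi, Semi-supervised learning on Riemannian manifolds, \emph{Mach. Learn.} 56 (2004).
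\bibitem{BF} A. L. Bertozzi and A. Flenner, Diffuse interface models on graphs for classification of high dimensional data, \emph{Multiscale Model. Simul.} 10 (2012).
\bibitem{BMR} R. Bhattacharjee, C. Musco, and D. Rutkowski, Sublinear time eigenvector approximation via column sampling, arXiv:2608.00840.
\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg, On an extremal problem for polynomials in $n$ variables, \emph{Math. USSR-Izv.} 7 (1973).
\bibitem{BvG} J. Budd and Y. van Gennip, Graph MBO as a semi-discrete implicit Euler scheme for graph Allen--Cahn flow, arXiv:1907.10774.
\bibitem{BGL} J. Budd, Y. van Gennip, and J. Latz, Classification and image processing with a semi-discrete scheme for fidelity forced Allen--Cahn on graphs, arXiv:2010.14556 (2020).
\bibitem{Chat} S. Chatterjee, A generalization of the Lindeberg principle, \emph{Ann. Probab.} 34 (2006).
\bibitem{CNNP} Y. Chen, Y. Nakatsukasa, A. Narendran, and T. Park, Nystr\"om method for symmetric indefinite matrices, arXiv:2608.20531.
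\bibitem{DL} L. Devroye and G. Lugosi, \emph{Combinatorial Methods in Density Estimation}, Springer, 2001.
\bibitem{GTM} N. Garc\'ia Trillos and R. Murray, A new analytical approach to consistency and overfitting in regularized empirical risk minimization, \emph{European J. Appl. Math.} 28 (2017).
\bibitem{vGGOB} Y. van Gennip, N. Guillen, B. Osting, and A. L. Bertozzi, Mean curvature, threshold dynamics, and phase field theory on finite graphs, \emph{Milan J. Math.} 82 (2014).
\bibitem{GBT} A. Green, S. Balakrishnan, and R. J. Tibshirani, Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighborhood graphs, arXiv:2111.07394.
\bibitem{Kane} D. M. Kane, The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions, \emph{Comput. Complexity} 20 (2011).
\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, Springer, 1966.
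\bibitem{LL1} T. Laux and J. Lelmi, Large data limit of the MBO scheme for data clustering: $\Gamma$-convergence of the thresholding energies, arXiv:2112.06737.
\bibitem{LL2} T. Laux and J. Lelmi, Large data limit of the MBO scheme for data clustering: convergence of the dynamics, arXiv:2209.05837.
\bibitem{LR} H. Lin and M. Reimherr, Misspecified spectral algorithms with fixed-bandwidth Gaussian kernels are minimax optimal, arXiv:2501.10870.
\bibitem{MKB} E. Merkurjev, T. Kosti\'c, and A. L. Bertozzi, An MBO scheme on graphs for classification and image processing, \emph{SIAM J. Imaging Sci.} 6 (2013).
\bibitem{NP} Y. Nakatsukasa and T. Park, Randomized low-rank approximation for symmetric indefinite matrices, arXiv:2212.01127.
\bibitem{RCR} A. Rudi, R. Camoriano, and L. Rosasco, Less is more: Nystr\"om computational regularization, \emph{Adv. Neural Inf. Process. Syst.} 28 (2015).
\bibitem{SZ} S. Smale and D.-X. Zhou, Estimating the approximation error in learning theory, \emph{Anal. Appl.} 1 (2003).
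\bibitem{Timan} A. F. Timan, \emph{Theory of Approximation of Functions of a Real Variable}, Pergamon, 1963.
\bibitem{Wend} H. Wendland, \emph{Scattered Data Approximation}, Cambridge University Press, 2005.
\bibitem{Yang} Y. Yang, Minimax nonparametric classification. I. Rates of convergence, \emph{IEEE Trans. Inform. Theory} 45 (1999).
\end{thebibliography}

\end{document}
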